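# The Worst-Case Rate of Two-Subdomain Dual-Primal Methods for Isotropic Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The model of Rudin *et al.* [12] denoises an image $f$ by balancing fidelity against total variation. On a grid $\Omega$ of $N\times N$ pixels, its usual isotropic form is

$$\bar u=\arg\min_{u}\Big\{\frac\lambda2\|u-f\|^2+\sum_\Omega|\nabla u|\Big\},\tag{1}$$

where $\nabla$ is the forward difference gradient and both norms are Euclidean.

Several domain decomposition methods for (1) are built on the dual problem of Chambolle [1]; see [3, 4, 10]. Lee and Nam [5, 6] introduced a block Gauss-Seidel algorithm and a relaxed block Jacobi algorithm whose local problems are again of the form (1), with the data changed only on the interface. In [5] they proved that the iterates $u^{(n)}$ converge to $\bar u$, without a rate. Lee and Park [7] obtained the rate $O(1/n)$ for the dual energy of the Jacobi algorithm, and noted that results such as [2] cover the Gauss-Seidel algorithm. Hence $\|u^{(n)}-\bar u\|^2=O(1/n)$.

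On a fixed grid one might expect much more. Descent methods converge linearly under polyhedral constraints [8]. For the related Dykstra algorithm, Wang and Pong [15] proved linear convergence for a class of curved sets under a genericity assumption. Ochiai *et al.* [9] studied sublinear rates of alternating projections for second-order cones, and Park [11] characterized the sharp contraction factor of successive subspace correction. These works do not determine the worst case for (1).

In this paper, we estimate from both sides the worst-case error

$$E(N,n)=\sup_f\ \lambda^2\|u^{(n)}-\bar u\|^2$$

of each of the two algorithms. We use the setting of [5]: two subdomains sharing column $N_1$, exact local solves, and zero initial values. For $10\le N_1\le N-10$ and $n\ge2\log_2N$, we prove

$$\frac NC\,n^{-1-2^{-(N-14)^2}}\ \le\ E(N,n)\ \le\ C\min\Big\{\frac Nn,\ N^7n^{-1-2^{-N^2}}\Big\}\tag{2}$$

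with an absolute constant $C$. Thus the exponent $1$ can be improved on a fixed grid, but only by $2^{-N^2+O(N)}$. Moreover, $N/n$ is the exact order of $E(N,n)$ until $\log_2\log_2n=N^2+O(N)$, and not afterwards. The image giving the lower bound depends on $n$. We therefore also give, for each $k\ge2$, one explicit image with $O(k)$ nonzero pixels on which both algorithms have an error of exact order $n^{-1/2-1/(2^k-2)}$. Accelerated and overlapping methods are not treated.

Exponents that halve repeatedly, and examples based on repeated squaring, are familiar from the error bounds of Wang and Pang [14] and Sturm [13]. We borrow this idea. The new points are an error bound that is uniform in $f$, and a chain of squarings that uses all but $O(N)$ pixels while losing only a constant factor.

## 2 Preliminaries

Replacing $(f,u)$ by $(\lambda f,\lambda u)$, we assume $\lambda=1$. The letter $C$ denotes positive absolute constants, and $1_x$ is the indicator function of a pixel $x$.

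The pixel $(i,j)\in\Omega=\{1,\dots,N\}^2$ lies in row $i$, counted downwards, and column $j$. We set

$$(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\ u_{i,j+1}-u_{ij}),$$

where a difference leaving $\Omega$ is replaced by zero. Write $c=N_1$, with $1<c<N$. The subdomains $\Omega_1$ and $\Omega_2$ consist of the columns $j\le c$ and $j\ge c$, and $\Gamma$ is column $c$. Split $\nabla=\nabla_1+\nabla_2$, where $\nabla_1u$ is the part of $\nabla u$ in the columns $j<c$. Then $\nabla_su$ depends only on $u|_{\Omega_s}$. Restrictions of functions are always extended by zero.

Let $P_s$ be the projection onto the compact convex set

$$K_s=\{\nabla_s^*\mathbf p:\ |\mathbf p|\le1\text{ at every pixel}\},\qquad s=1,2.$$

Elements of $K_s$ are supported in $\Omega_s$, so $P_sg$ depends only on $g|_{\Omega_s}$. A field $\mathbf p$ is *aligned* with a field $\mathbf g$ if $|\mathbf p|\le1$ and $\mathbf p\cdot\mathbf g=|\mathbf g|$ at every pixel. The following duality is standard [1].

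**Proposition 1.** *The minimizer $\bar u$ is the element of least norm in $f-K_1-K_2$, and $\bar u=f-\nabla^*\bar{\mathbf p}$ with $\bar{\mathbf p}$ aligned with $\nabla\bar u$. The local problem on $\Omega_s$ with data $g$ has the minimizer $g-P_sg$. Moreover, $v=P_sg$ if and only if $v=\nabla_s^*\mathbf p$ with $\mathbf p$ aligned with $\nabla_s(g-v)$.*

With $v_s$ denoting the local data minus the local solution, the algorithms of [5] read as follows. Both start from $v_1^{(0)}=v_2^{(0)}=0$ and return $u^{(n)}=f-v_1^{(n)}-v_2^{(n)}$.

**Algorithm: Block Gauss-Seidel**

$$v_1^{(n+1)}=P_1(f-v_2^{(n)}),\qquad v_2^{(n+1)}=P_2(f-v_1^{(n+1)}).$$

**Algorithm: Relaxed Block Jacobi**

$$\tilde v_1^{(n+1)}=P_1(f-v_2^{(n)}),\qquad \tilde v_2^{(n+1)}=P_2(f-v_1^{(n)}),\qquad v^{(n+1)}=\tfrac12\big(v^{(n)}+\tilde v^{(n+1)}\big).$$

For the first algorithm we put $\tilde v^{(n)}=v^{(n)}$. For both we put $\tilde u^{(n)}=f-\tilde v^{(n)}_1-\tilde v_2^{(n)}$.

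Let $v\in K_1\times K_2$ and $u=f-v_1-v_2$. We say that $v$ has *defect* $r=(r_1,r_2)$ if each $r_s$ is supported on $\Gamma$ and $v_s=P_s(u+r_s+v_s)$. Let $v'\in K_1\times K_2$ be another pair, and $u'=f-v_1'-v_2'$. Then $\langle u+r_s,v_s'-v_s\rangle\le0$, and so

$$\|u'\|^2\ge\|u\|^2+2\langle r,v'-v\rangle+\|u'-u\|^2.\tag{3}$$

On $\Gamma$ we have $|v_1|\le1$ and $|v_2|\le1+\sqrt2$, so $\|(v'-v)|_\Gamma\|\le R:=6\sqrt N$. Taking $u'=\bar u$ gives

$$\big(\|u\|^2-\|\bar u\|^2\big)+\|u-\bar u\|^2\le2R\|r\|,\tag{4}$$

where both terms on the left are nonnegative.

For $n\ge1$, the pair $\tilde v^{(n)}$ has the defect

$$r^{(n)}=\big(v_2^{(n)}-v_2^{(n-1)},\,0\big)\big|_\Gamma\qquad\text{or}\qquad r^{(n)}=\big(\tilde v_2^{(n)}-v_2^{(n-1)},\ \tilde v_1^{(n)}-v_1^{(n-1)}\big)\big|_\Gamma$$

in the Gauss-Seidel and Jacobi algorithms, respectively. We write $\varepsilon_n=\|r^{(n)}\|\le R$.

## 3 Upper Bounds

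We first estimate the defect, and then estimate the error by the defect.

**Lemma 1.** *In both algorithms, for $n\ge1$,*

$$\varepsilon_{n+1}\le\varepsilon_n,\qquad \|(v_1^{(n+1)}-v_1^{(n)})|_\Gamma\|\le\varepsilon_n,\qquad\varepsilon_n\le72R/n.$$

*Proof.* We prove the first two inequalities together with

$$\sum_{k>n}\varepsilon_k^2\le9R\varepsilon_n.\tag{5}$$

For the Gauss-Seidel algorithm, nonexpansiveness of the projections gives $\varepsilon_{n+1}\le\|v_1^{(n+1)}-v_1^{(n)}\|\le\varepsilon_n$. Also

$$\|u^{(n)}\|^2\ge\|f-v_1^{(n+1)}-v_2^{(n)}\|^2\ge\|u^{(n+1)}\|^2+\varepsilon_{n+1}^2.$$

Summation and (4) give (5).

For the Jacobi algorithm, let $d_n=(\tilde v^{(n)}-v^{(n-1)})|_\Gamma$. This is $r^{(n)}$ with its components exchanged. Put $\pi_n=\langle d_n,r^{(n)}\rangle$ and

$$y=(\tilde v^{(n+1)}-\tilde v^{(n)})|_\Gamma=d_{n+1}-\tfrac12d_n.$$

Firm nonexpansiveness gives $\|y\|^2\le-\frac12\langle y,r^{(n)}\rangle$, that is, $\|y+\frac14r^{(n)}\|\le\frac14\varepsilon_n$. Using $\|a+b\|^2\le4\|a\|^2+\frac43\|b\|^2$, we get

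$$\varepsilon_{n+1}^2\le\tfrac14\varepsilon_n^2+\tfrac43\big\|\tfrac12d_n-\tfrac14r^{(n)}\big\|^2=\tfrac23\varepsilon_n^2-\tfrac13\pi_n\le\varepsilon_n^2.$$

This proves the first inequality. The second follows from $(v^{(n+1)}-v^{(n)})|_\Gamma=\frac12d_{n+1}$. By (3),

$$\tfrac12\big(\|\tilde u^{(n)}\|^2-\|\tilde u^{(n+1)}\|^2\big)\ge-\langle r^{(n+1)},y\rangle\ge-\pi_{n+1}-\tfrac12\varepsilon_n^2\ge3\varepsilon_{n+2}^2-2\varepsilon_{n+1}^2-\tfrac12\varepsilon_n^2.$$

Summation and (4) give $\frac12\sum_{k\ge n+2}\varepsilon_k^2\le R\varepsilon_n+3\varepsilon_n^2\le4R\varepsilon_n$, which implies (5).

Finally, (5) and monotonicity give $(2n\varepsilon_{2n})^2\le36R\,n\varepsilon_n$. By induction, $n\varepsilon_n\le36R$ when $n$ is a power of two. Monotonicity gives the bound for the other $n$. □

**Lemma 2.** *For every $f$ and every pair $v$ with defect $r$,*

$$\|u-\bar u\|^2\le70N^6\,\|r\|^{1+2^{-N^2}}.$$

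*Proof.* Let $\varepsilon=\|r\|$ and $e=u-\bar u$. By (4), we may assume $0<\varepsilon<1$ and $e\neq0$. By Proposition 1, $u=f-\nabla^*\mathbf p$ with $\mathbf p$ aligned with

$$\mathbf g=\nabla_1(u+r_1)+\nabla_2(u+r_2).$$

Put $\omega=|\mathbf g|+|\nabla\bar u|$. At every pixel, $|\mathbf g-\nabla u|\le2\varepsilon$, and alignment gives

$$(\mathbf g-\nabla\bar u)\cdot(\mathbf p-\bar{\mathbf p})\ge\tfrac12\omega\,|\mathbf p-\bar{\mathbf p}|^2.\tag{6}$$

Fix $\tau\in[\varepsilon,1)$. Let $\tau^+$ be the least element of $\{1\}\cup\{\omega_x:\omega_x>\tau\}$. Join each pixel $x$ with $\omega_x\le\tau$ to its lower and right neighbors. Let $\hat e$ be obtained by averaging $e$ over each component of this graph.

Along an edge of the graph, $e$ changes by at most $3\tau$. Hence, at every pixel,

$$|e-\hat e|\le3N^2\tau,\qquad|\nabla\hat e-(\mathbf g-\nabla\bar u)|\le11N^2\tau.$$

Also $\nabla\hat e=0$ wherever $\omega\le\tau$. Since $e=-\nabla^*(\mathbf p-\bar{\mathbf p})$, inequality (6) gives

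$$\|\hat e\|^2=\langle e,\hat e\rangle\le\sum_{\omega>\tau}\Big(11N^2\tau|\mathbf p-\bar{\mathbf p}|-\tfrac12\omega|\mathbf p-\bar{\mathbf p}|^2\Big)\le\frac{121N^6\tau^2}{2\tau^+}.$$

Add $\|e-\hat e\|^2\le9N^6\tau^2$, and put $D=\|e\|^2/(70N^6)$. We obtain $D\le\tau^2/\tau^+$, or

$$\tau^+/D\le(\tau/D)^2.$$

Starting from $\varepsilon$, the map $\tau\mapsto\tau^+$ reaches $1$ after $J$ steps. Here $1\le J\le N^2$, because $\omega$ vanishes at $(N,N)$. Thus $1/D\le(\varepsilon/D)^{2^J}$, and $D\le\varepsilon^{1+1/(2^J-1)}\le\varepsilon^{1+2^{-N^2}}$. □

**Theorem 1.** *For both algorithms, every $f$, and $n\ge2\log_2N$,*

$$\|u^{(n)}-\bar u\|^2\le C\min\{N/n,\ N^7n^{-1-2^{-N^2}}\}.$$

*Proof.* By (4) and the two lemmas, the bound holds for $\tilde u^{(n)}$ for all $n\ge1$. This settles the Gauss-Seidel case. In the Jacobi case,

$$u^{(n)}-\bar u=2^{-n}(f-\bar u)+\sum_{l=1}^n2^{l-n-1}(\tilde u^{(l)}-\bar u).\tag{7}$$

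The first term has norm at most $4N2^{-n}\le C/n$. For the sum, use $\sum_{l=1}^n2^{l-n}l^{-\beta}\le Cn^{-\beta}$, valid for $0\le\beta\le1$. □

The first bound in Theorem 1 is essentially known [7]. We next show that neither bound leaves much room.

## 4 Lower Bounds

**Theorem 2.** *Let $10\le N_1\le N-10$ and $n\ge1$. There is an image $f$ with $\max|f|\le7/2$ such that, for both algorithms,*

$$\|u^{(n)}-\bar u\|^2\ge\frac NC\,n^{-1-2^{-(N-14)^2}}.$$

Adding a constant to $f$ does not change the error. So for $\lambda=7$, the value used in the experiments of [5], the rescaled example can be given gray levels in $[0,1]$.

We prescribe the first local solutions and then read off $f$. The next lemma shows that a small mismatch between these solutions forces slow progress.

**Lemma 3.** *Let $w_s$ be a function on $\Omega_s$, and let $m=(w_1-w_2)|_\Gamma$. Let $\mathbf q$ be aligned with $\nabla_1w_1+\nabla_2w_2$, and suppose that*

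$$\nabla_1^*\mathbf q=0,\qquad\nabla_2^*\mathbf q=m\qquad\text{on }\Gamma.\tag{8}$$

*Let $w=w_1$ on $\Omega_1\setminus\Gamma$ and $w=w_2$ on $\Omega_2$. For $f=w+\nabla^*\mathbf q$, both algorithms satisfy*

$$\|u^{(n)}\|^2\ge\|w\|^2-2n\|m\|^2,\qquad n\ge1.$$

*Proof.* By (8), $f-\nabla_s^*\mathbf q=w_s$ on $\Omega_s$, so $P_sf=\nabla_s^*\mathbf q$. Since $\nabla_1^*\mathbf q$ vanishes on $\Omega_2$, both algorithms give $\tilde v_s^{(1)}=\nabla_s^*\mathbf q$, $\tilde u^{(1)}=w$ and $r^{(1)}=(m,0)$. Lemma 1 gives $\|v_1^{(n)}|_\Gamma\|\le n\|m\|$. Now apply (3) with $v=\tilde v^{(1)}$ and $v'=v^{(n)}$. □

It remains to make $\|w\|^2-\|\bar u\|^2$ large. A staircase along $\Gamma$ will add up many small mismatches, and a long path will amplify their sum.

**The path.** Let $M=\min\{\lfloor\sqrt n\rfloor,\lfloor(N-12)/3\rfloor\}$ and $\ell=3M+4$. We work in the strip of rows $1,\dots,\ell+8$. Choose $j_0\in\{3,4\}$ with $c-j_0$ odd. The path $z_1,\dots,z_k$ visits the following pixels in order (see Fig. 1).

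1. It starts with $(\ell,c-1)$, $(\ell,c-2)$, $(\ell,c-3)$.
2. It traverses the columns $c-4,c-5,\dots,j_0$, alternately upwards from row $\ell$ to row $3$ and downwards from row $4$ to row $\ell$.
3. It continues down column $j_0$ to row $\ell+6$, and then right to $z_B=(\ell+6,c-1)$.
4. It resumes at $z_B'=(\ell+4,c+2)$, which shares the index $B$, and goes right to column $N-2$.
5. It traverses the rows $\ell+3,\ell+2,\dots,3$, alternately leftwards from column $N-2$ to $c+4$ and rightwards from $c+5$ to $N-2$.

Parts 2 and 5 give

$$k\ge(\ell-3)(c-7)+(\ell+1)(N-c-6)\ge(3M+1)(N-13).$$

```
. . . . . . . . . . . . . . . . . . . .
. . . . . . . . . . . . . . . . . . . .
. . . / . / . . # # # . . . > > > E . .
. . v ^ v ^ . . # # # . . / < < < < . .
. . v ^ v ^ . . # # # . . . > > > ^ . .
. . v ^ v ^ . . # # # . . / < < < < . .
. . v ^ < ^ < < S # # . . . > > > ^ . .
. . v . . . . . . . . . . / < < < < . .
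. . v . . . . . . . . . . . > > > ^ . .
. . v . . . . . . . = . . / < < < < . .
. . v . . . . . = = = B > > > > > ^ . .
. . v . . . . . = = = . . . . . . . . .
. . > > > > > > B = = . . . . . . . . .
. . . . . . . . . . . . . . . . . . . .
. . . . . . . . . . . . . . . . . . . .
```

**Fig. 1** The strip for $M=1$, $N=20$, $c=10$. The path runs from `S` to `E`, and `/` marks a diagonal step. The staircase is marked `#`. The bridge `=` joins $z_B$ to $z_B'$, both marked `B`.

**The values.** Put $\rho=\frac18$ if $n\le N^2$, and $\rho=\frac18n^{-2^{-(N-13)^2}}$ otherwise. In the first case $k\ge N$, and in the second $k\ge(N-13)^2$. In both cases $\rho^{2^k}\le1/n$. Define

$$\mu=2^{-15},\qquad\delta=\frac{\mu\rho^2}n,\qquad h_1=M\delta,\qquad H=\rho^2\sqrt{M/n},\qquad\bar\theta_j=2^{-5}\rho^{2^j}\quad(j\ge0).$$

Then

$$\bar\theta_1\cdots\bar\theta_{k-1}=2^{-5(k-1)}\rho^{2^k-2}\le\mu n^{-1/2}\le h_1/H<1.$$

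Let $k_*\in[2,k]$ be the least index with $\bar\theta_1\cdots\bar\theta_{k_*-1}\le h_1/H$. Set $\theta_j=\bar\theta_j$ for $0\le j<k_*-1$. Choose $\theta_{k_*-1}\in[\bar\theta_{k_*-1},1)$ so that $\theta_1\cdots\theta_{k_*-1}=h_1/H$. Let $h_{j+1}=h_j/\theta_j$ for $1\le j<k_*$, so that $h_{k_*}=H$. Let $h_j=0$ for $j>k_*$.

The staircase and the bridge are given by

$$a_i=\delta\Big\lfloor\frac{i-3}3\Big\rfloor,\quad b_i=\delta\min\Big\{M,\Big\lfloor\frac{i-1}3\Big\rfloor\Big\}\quad(3\le i\le\ell),\qquad a_i=b_i=h_B\quad(\ell+4\le i\le\ell+6),$$

with $a_i=b_i=0$ otherwise. Near the interface, set

$$w_1(i,c-1)=w_1(i,c)=a_i,\qquad w_2(i,c)=b_i,\qquad w_2(i,c+1)=2b_i-b_{i+1}.$$

Give $z_j$ the value $h_j$ and $z_B'$ the value $h_B$. This is consistent at $z_1$ and $z_B$. All other values are zero.

The mismatch $m_i=a_i-b_i$ equals $-\delta$ in rows $3l+1$ and $3l+2$ for $1\le l\le M$, and vanishes elsewhere. The staircase contributes at most $CM^3\delta^2\le CH^2$ to $\|w\|^2$, since $M^2\le n$. The values $h_1,\dots,h_{k_*-1}$ grow geometrically, and the bridge has a bounded number of pixels. Thus

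$$\|m\|^2=2M\delta^2,\qquad\|w\|^2\le CH^2,\qquad\max|w|\le2H\le\tfrac1{32}.\tag{9}$$

**The field.** Let $\mathbf g=\nabla_1w_1+\nabla_2w_2$. Where $\mathbf g\ne0$, put $\mathbf q=\mathbf g/|\mathbf g|$. Where $\mathbf g=0$, put $\mathbf q=0$ off $\Gamma$, and

$$\mathbf q_{ic}=(0,\ q^1_{i-1,c}-m_i)\quad\text{on }\Gamma,\qquad q^1_{0c}:=0.$$

We check (8). In column $c-1$ the second component of $\mathbf q$ vanishes, which gives the first identity. The second reads

$$q^1_{i-1,c}-q^1_{ic}-q^2_{ic}=m_i.$$

If $b_{i+1}=b_i$, this holds by definition. Otherwise $i\in\{3,6,\dots,3M,\ell,\ell+3,\ell+6\}$. Then $m_i=0$ and $\mathbf q_{ic}=\pm(1,-1)/\sqrt2$. Also $q^1_{i-1,c}=0$, because no two of these rows are adjacent. So (8) holds. Wherever $\mathbf g=0$ we have $|\mathbf q|\le1/\sqrt2+\delta\le3/4$. In particular, $\mathbf q$ is aligned with $\mathbf g$.

For $i,j<N$, the *triple* centered at $(i,j)$ is $\{(i,j),(i+1,j),(i,j+1)\}$. It is *flat* if $\mathbf g_{ij}=0$. The *ground triples* are those with the following centers:

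- rows $1$ and $\ell+7$, in columns $1,\dots,N-1$;
- columns $1$ and $N-1$, in rows $1,\dots,\ell+7$;
- column $c-3$ in rows $1,\dots,\ell-2$, and column $c+2$ in rows $1,\dots,\ell+2$;
- row $\ell+1$ in columns $j_0+1,\dots,c+2$, and column $j_0+1$ in rows $\ell+1,\dots,\ell+4$;
- row $\ell+5$ in columns $c+2,\dots,N-1$;
- $(2,j)$ for each downward column $j$ of part 2, and $(i,c+3)$ for each rightward row $i$ of part 5.

Their pixels, called *ground pixels*, all have value zero. Let $o=(1,1)$. Let $\mathcal T_1$ consist of the ground triples and the flat triples centered in columns $c-1$ and $c$ above row $\ell$.

**Lemma 4.** *(i) Every ground pixel, and also $z_1$, is linked to $o$ by a chain of successively intersecting triples in $\mathcal T_1$.*

*(ii) The pixels $z_B$ and $z_B'$ are linked by three flat triples outside $\mathcal T_1$.*

*(iii) For $j<k$, the pixels $z_j$ (or $z'_B$ if $j=B$) and $z_{j+1}$ lie in a triple disjoint from $\Gamma$. Its third pixel is a ground pixel or some $z_i$ with $i<j$.*

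*Proof.* (i) The first two items of the list form a frame containing $o$. Each later segment or triple meets one listed before it.

For $i<\ell-1$, the triple centered at $(i,c)$ is flat and links $(i,c)$ to $(i+1,c)$, unless $i\in\{3,6,\dots,3M\}$. In that case $a_i=a_{i+1}=a_{i+2}$, and the triples at $(i,c-1)$ and $(i+1,c-1)$ provide the link. The flat triple at $(\ell-1,c-1)$ then links $(\ell-1,c)$ to $z_1$.

(ii) Take the centers $(\ell+5,c-1)$, $(\ell+4,c)$ and $(\ell+4,c+1)$.

(iii) For a horizontal step, the third pixel lies below the left pixel. In parts 1–4 it is a ground pixel in row $\ell+1$, $\ell+7$ or $\ell+5$. In part 5 it was visited earlier or is a skipped pixel of column $c+4$.

For a vertical step, it lies to the right of the upper pixel. It was visited earlier, or is a ground pixel in column $c-3$, $j_0+1$ or $N-1$, or is a skipped pixel of row $3$.

For a diagonal step, it is a skipped pixel of row $3$ or column $c+4$. The last item of the list covers all these skipped pixels. □

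A pixel $z$ has *capacity $\sigma$ through* a set $\mathcal T$ of triples if the following holds. For every $|t|\le\sigma$ there is a field $\mathbf d$, supported on the centers of $\mathcal T$, such that

$$|\mathbf q+\mathbf d|\le1,\qquad\nabla^*\mathbf d=t(1_z-1_o).$$

The main point is that the product of value and capacity is nearly preserved along the whole path.

**Lemma 5.** *The pixel $z_{k_*}$ has capacity $2^{-12}\mu H$ through the triples of the strip.*

*Proof.* Put $\sigma_0=2^{-6}\rho$, $\sigma_1=\theta_0\sigma_0=2^{-11}\rho^2$, and

$$\sigma_{j+1}=\theta_j\sigma_j\big(1-3\theta_{j-1}-6\sigma_j/\theta_j\big),\qquad1\le j<k_*.$$

By induction,

$$0<\sigma_j\le\sigma_0\bar\theta_0\cdots\bar\theta_{j-1}=2^{-1-5j}\bar\theta_j\qquad(1\le j<k_*).$$

Hence $\sum_j(3\theta_{j-1}+6\sigma_j/\theta_j)<\frac12$, and $\sigma_{k_*}\ge\frac12\sigma_1h_1/H=2^{-12}\mu H$. We show that $z_j$ has capacity $\sigma_j$ through increasing sets $\mathcal T_j$.

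Let $z,z'$ lie in a flat triple. Then $t(1_{z'}-1_z)=\nabla^*\mathbf d$ for a vector $\mathbf d$ at its center with $|\mathbf d|\le\sqrt2|t|$. Since $|\mathbf q|\le3/4$ there, a capacity of at most $1/8$ passes unchanged across any flat triple not used before. Applying this along shortest chains in Lemma 4(i), we find that $z_1$ and all ground pixels have capacity $\sigma_0$ through $\mathcal T_1$.

Suppose that the claim holds up to $j<k_*$, and let $z=z_j$. If $j=B$, first pass the capacity to $z=z_B'$ by adding the triples of Lemma 4(ii). Let $\{y,z,z_{j+1}\}$ be the triple of Lemma 4(iii). It is unused, since no triple used so far contains $z_{j+1}$. The pixel $y$ has capacity $\sigma_{j-1}$, and $0\le w(y)\le\theta_{j-1}h_j$.

Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be the gradients of $1_z$ and $1_{z_{j+1}}$ at the center of this triple. They are two of the vectors $(1,0)$, $(0,1)$, $(-1,-1)$. At this center,

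$$\mathbf q=\frac{\boldsymbol\beta+\tau\boldsymbol\alpha}{|\boldsymbol\beta+\tau\boldsymbol\alpha|},\qquad\tau=\frac{h_j-w(y)}{h_{j+1}-w(y)}\in\big[\theta_j(1-\theta_{j-1}),\,1\big],\qquad|\boldsymbol\beta+\tau\boldsymbol\alpha|\le\sqrt2.$$

Put $A=(1-2\theta_{j-1})\sigma_j$, so that $\sigma_{j+1}\le\tau A-6A^2$. Given $|t|\le\sigma_{j+1}$, define a vector $\mathbf d$ at this center by $\mathbf d\cdot\boldsymbol\alpha=-A$ and $\mathbf d\cdot\boldsymbol\beta=t$. Then

$$|\mathbf d|\le\sqrt2(A+|t|)\le2\sqrt2A,\qquad\mathbf q\cdot\mathbf d\le-6A^2/\sqrt2.$$

Hence $|\mathbf q+\mathbf d|^2\le1-6\sqrt2A^2+8A^2\le1$. Moreover,

$$\nabla^*\mathbf d=t1_{z_{j+1}}-A1_z+(A-t)1_y.$$

The triples used earlier support admissible fields producing

$$\sigma_j(1_z-1_o)\qquad\text{and}\qquad-\frac{A-t}{2\theta_{j-1}}(1_y-1_o).$$

The second exists because $0\le A-t\le2\sigma_j\le2\theta_{j-1}\sigma_{j-1}$. Their convex combination with weights $1-2\theta_{j-1}$ and $2\theta_{j-1}$ is admissible, and it vanishes at the new center. Adding it to $\mathbf d$ produces $t(1_{z_{j+1}}-1_o)$, which completes the induction. □

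*Proof of Theorem 2.* Stack $J=\lfloor N/(\ell+8)\rfloor$ copies of the strip, and extend $w_1$, $w_2$ and $\mathbf q$ by zero. All three vanish in the first and last rows of each strip, so alignment and (8) persist. From now on $w$ and $m$ refer to the whole stack. Let $f=w+\nabla^*\mathbf q$. By (9), $|f|\le2+\sqrt2+\frac1{32}<\frac72$.

Apply Lemma 5 in every strip with $t=2^{-12}\mu H$, and let $\mathbf d$ be the sum of the resulting fields. Their supports are disjoint. Since $w(z_{k_*})=H$ and $w(o)=0$, Proposition 1 gives

$$\|\bar u\|^2\le\|f-\nabla^*(\mathbf q+\mathbf d)\|^2=\|w\|^2-J(2tH-2t^2)\le\|w\|^2-JtH.$$

On the other hand, $2n\|m\|^2=4J\mu^2H^2=\frac12JtH$. By Lemma 3 and (9),

$$\|u^{(n)}\|^2\ge\|\bar u\|^2+2^{-28}JH^2,\qquad\|\bar u\|^2\le CJH^2.$$

It follows that $\|u^{(n)}-\bar u\|\ge\|u^{(n)}\|-\|\bar u\|\ge\sqrt J\,H/C$. Finally, $JH^2=JM\rho^4/n$, where $JM\ge N/30$ and $\rho^4\ge8^{-4}n^{-2^{-(N-14)^2}}$. □

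Theorems 1 and 2 prove (2). Substituting the ranges below into (2) locates the threshold.

**Corollary 1.** *Let $10\le N_1\le N-10$. For both algorithms,*

$$\frac N{Cn}\le E(N,n)\le\frac{CN}n\quad\text{if }\ 2\log_2N\le n\le2^{2^{(N-14)^2}},$$

*whereas $E(N,n)\le C2^{-N}/n$ if $n\ge2^{2^{(N+1)^2}}$.*

## 5 Explicit Examples

For a straight path the iteration can be followed exactly, and this gives images that do not depend on $n$. In this section, $\asymp$ denotes two-sided bounds with constants depending only on $k$.

**Theorem 3.** *Let $k\ge2$, $N\ge6$ and $k+2\le N_1<N$. Consider the $3\times k$ array*

$$F=\begin{pmatrix}0&-1&-1&\cdots&-1\\-1&2+\sqrt2&1+\frac1{\sqrt2}&\cdots&1+\frac1{\sqrt2}\\0&-\frac1{\sqrt2}&-\frac1{\sqrt2}&\cdots&-\frac1{\sqrt2}\end{pmatrix}.$$

*In the columns $N_1-k,\dots,N_1-1$, let $f$ equal $F$ in rows 1–3 and $-F$ in rows 4–6. Let $f=0$ elsewhere. Then, for $\lambda=1$, we have $\bar u=0$, and both algorithms satisfy*

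$$\|u^{(n)}-\bar u\|\asymp n^{-\frac12-\frac1{2^k-2}},\qquad n\ge1.$$

*Proof.* Let $z_j=(2,c+1-j)$ for $1\le j\le k+1$, and let $t_*=1/\sqrt2$. For a function or field $g$, let $\mathcal Ag$ be $g$ minus its translate three rows down. Put $\chi=\mathcal A1_{z_1}$.

Given angles $\varphi_1,\dots,\varphi_{k-1}\in[0,\pi/4]$, define a field $\mathbf q(\varphi)$ with the values

- $-(\cos(\frac\pi4-\varphi_j),\sin(\frac\pi4-\varphi_j))$ at $z_{j+1}$, for $1\le j<k$;
- $(1,0)$ at the pixels above $z_2,\dots,z_k$;
- $(0,1)$ at $z_{k+1}$, and zero elsewhere.

Then $f=\mathcal A\big(t_*1_{z_1}+\nabla^*\mathbf q(0)\big)$. A vertical flow along $\Gamma$ shows that $a\chi\in K_2$ for $|a|\le1$. Hence $f\in K_1+K_2$ and $\bar u=0$.

*The local problem on $\Omega_1$.* On $[0,\pi/4]$, define the increasing functions

$$S(\varphi)=t_*-\sin(\tfrac\pi4-\varphi),\qquad Q(\varphi)=\sqrt2(1-\cos\varphi),\qquad G(\varphi)=1-\tan(\tfrac\pi4-\varphi).$$

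They satisfy $S\asymp G\asymp\varphi$, $Q\asymp\varphi^2$, and $S-Q=\cos(\frac\pi4-\varphi)-t_*\ge0$. With $\varphi_k=0$, consider the system

$$t=h_1+S(\varphi_1),\qquad Q(\varphi_j)=h_{j+1}+S(\varphi_{j+1}),\qquad h_j=h_{j+1}G(\varphi_j)\qquad(1\le j<k).\tag{10}$$

Solve it backwards from $\varphi_{k-1}$. All unknowns, including $t$, increase continuously from zero with $\varphi_{k-1}$. Since $S\ge Q$, the largest angle is $\varphi_1$, and $t\ge t_*$ when it reaches $\pi/4$. So (10) has a positive solution for every $t\in(0,t_*]$. It satisfies $h_1<t$, $h_1\le\dots\le h_k$, $\varphi_1\asymp t$, and $\varphi_{j+1}\asymp\varphi_j^2$ for $j<k-1$. Therefore

$$h_k(t)\asymp t^{2^{k-1}},\qquad h_1(t)=h_k(t)\prod_{j<k}G(\varphi_j)\asymp t^{2^k-1}.\tag{11}$$

Let $w(t)=\mathcal A\sum_{j\le k}h_j1_{z_j}$. We claim that

$$P_1\big(f-(t_*-t)\chi\big)=f-(t_*-t)\chi-w(t).\tag{12}$$

The last equations in (10) say that $\mathcal A\mathbf q(\varphi)$ is aligned with $\nabla_1w(t)$. The others show that

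$$\zeta=t1_{z_1}+\nabla^*\big(\mathbf q(0)-\mathbf q(\varphi)\big)-\sum_{j\le k}h_j1_{z_j}$$

vanishes except below $z_{j+1}$, $1\le j<k$, where it equals $S(\varphi_j)-Q(\varphi_j)\ge0$. Its sum is $t-\sum_jh_j\le t_*$.

Route each of these values left along row 3, down column 1, and right along row 6. This gives $\mathcal A\zeta=\nabla_1^*\mathbf d$ with both components of $\mathbf d$ bounded by $t_*$, so $|\mathbf d|\le1$. Both $\mathcal A\mathbf q(\varphi)$ and $\nabla_1w(t)$ vanish on the support of $\mathbf d$. Proposition 1, applied to $\mathcal A\mathbf q(\varphi)+\mathbf d$, proves (12). On $\Omega_2$, the right side of (12) equals $-(t_*-t+h_1(t))\chi$.

*The Gauss-Seidel algorithm.* By induction, $v_2^{(n)}=(t_*-t_n)\chi$, where

$$t_0=t_*,\qquad t_{n+1}=t_n-h_1(t_n),\qquad u^{(n+1)}=w(t_n)-h_1(t_n)\chi.$$

Here $t_{n+1}=S(\varphi_1(t_n))\asymp t_n$.

*The Jacobi algorithm.* By induction, $v_1^{(n)}|_{\Omega_2}=-a_n\chi$ and $v_2^{(n)}=b_n\chi$. With $t_n=t_*-b_n$, the updates are

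$$b_{n+1}=\tfrac12(a_n+b_n),\qquad a_{n+1}=b_{n+1}+\tfrac12h_1(t_n).$$

Thus $t_0=t_1=t_*$ and $t_{n+2}=t_{n+1}-\frac14h_1(t_n)$. Since $h_1(t)<t$, the same induction gives $t_n/2\le t_{n+1}\le t_n$ and $0\le a_n\le t_*$. So (12) and $P_2(a_n\chi)=a_n\chi$ apply at every step. For $n\ge1$,

$$\tilde u^{(n+1)}=w(t_n)-\tfrac12h_1(t_{n-1})\chi.$$

*The rate.* In both cases, $t_{n+1}\asymp t_n$ and $t_n-t_{n+1}\asymp t_n^{2^k-1}$ for $n\ge1$. Hence $t_{n+1}^{2-2^k}-t_n^{2-2^k}\asymp1$, and $t_n\asymp n^{-1/(2^k-2)}$. By (11),

$$\|\tilde u^{(n)}\|\asymp\tilde u^{(n)}(z_k)\asymp n^{-2^{k-1}/(2^k-2)}=n^{-\frac12-\frac1{2^k-2}}.$$

This settles the Gauss-Seidel case. In the Jacobi case, (7) gives the upper bound. It also gives the lower bound, because all its terms are positive at $z_k$. □
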